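# A HALPERN-BASED EXTRAGRADIENT ALGORITHM FOR QUASIANALYTIC NONEXPANSIVE MAPPINGS AND A DENJOY–CARLEMAN DICHOTOMY IN $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a fixed point of a nonexpansive mapping $T$ that also solves a pseudomonotone equilibrium problem of Lipschitz type. The mapping is defined on the whole space, and its derivatives obey uniform Denjoy–Carleman bounds. If the class of such mappings is quasianalytic, we give an algorithm that converges strongly in every uniformly convex and uniformly smooth Banach space. Each step uses finitely many values of $T$ and of the adjoint of its derivative, and one half-space replaces the convex hull required by earlier algorithms. In $L_p[0,1]$, $1<p<\infty$, $p\ne2$, we prove the converse: if the class is not quasianalytic, no deterministic method using this information converges, even weakly, on all solvable instances. Without the adjoint, no deterministic method succeeds there even for affine mappings.

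**Keywords.** Banach space; Denjoy–Carleman class; Equilibrium problem; Extragradient algorithm; Nonexpansive mapping.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 26E10, 65K15.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, and let $T$ be a nonexpansive mapping with a nonempty fixed point set $Fix(T)$. The iteration
$$x_{n+1}=\alpha_nx+(1-\alpha_n)Tx_n$$
goes back to Halpern [1]. For suitable parameters it converges strongly to a fixed point [2]. Outside Hilbert spaces, however, its limit need not be the metric or the generalized projection of $x$ onto $Fix(T)$.

To reach the generalized projection, Xu [3] considered, for a self-mapping of a bounded, closed, and convex set $C$, the scheme
$$\begin{cases}C_n=\overline{co}\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\},\\ Q_n=\{z\in C:\langle x_n-z,Jx-Jx_n\rangle\ge0\},\\ x_{n+1}=\Pi_{C_n\cap Q_n}x,\end{cases}\tag{1.1}$$
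where $t_n\to0$. Matsushita and Takahashi [4] treated the metric projection. Both results rest on Bruck's inequality [5].

The *equilibrium problem* [6] for a bifunction $f:C\times C\to\mathbb R$ asks for $z\in C$ with $f(z,y)\ge0$ for all $y\in C$. Its solution set is denoted by $EP(f,C)$. The *common solution problem* asks for a point of
$$\Omega=Fix(T)\cap EP(f,C).$$
Takahashi and Takahashi [7] solved it for monotone $f$ in Hilbert spaces. Algorithms in Banach spaces, such as those of Hieu and Strodiot [8], usually assume that $T$ is nonexpansive relative to the Lyapunov function $\phi$ instead of the norm. Shi and Zhu [9] took up the case of the norm, combining a Halpern extragradient step with the sets in (1.1).

The set $C_n$ in (1.1) is defined through the values of $T$ at all points of $C$, so these schemes give no procedure for carrying out a step. It is natural to ask when the common solution problem can be solved with finitely many evaluations per step. Related work concerns fixed points alone. Neumann [10] studied their computability, and recent algorithms [11, 12] find an approximate fixed point in $\ell_p^d$ in time polynomial in $d$.

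In this paper, we answer the question for Denjoy–Carleman classes. Let $M=\{M_k\}$ be log-convex with $1=M_0\le M_1$, and consider the nonexpansive mappings $T:E\to E$ such that, for some $B\ge1$,
$$\|T^{(k)}(x)\|\le B^kk!\,M_k,\qquad\forall x\in E,\ k\ge1.\tag{1.2}$$
A method may evaluate $Tx$, $T'(x)v$, and $T'(x)^*h$, which is the information supplied by automatic differentiation. Suppose that $f$ satisfies conditions (A1)–(A4) below. We prove that, in $L_p[0,1]$ with $1<p<\infty$ and $p\ne2$, deterministic methods can solve all such problems with $\Omega\neq\emptyset$ if and only if
$$\sum_{k=0}^\infty\frac{M_k}{(k+1)M_{k+1}}=\infty,\tag{1.3}$$
that is, if and only if the class is quasianalytic.

The sufficiency (Theorem 3.1) holds in every uniformly convex and uniformly smooth space, separable or not. Its proof also gives an evaluation count in $\ell_p^d$ that does not depend on $d$ (Corollary 3.1). The necessity (Theorem 3.2) holds for exact evaluations and unlimited computing power.

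The extragradient estimate and the Halpern argument are standard [8, 13]. Real analytic nonexpansive mappings were studied for other purposes by Lins [14]. Our comparison with two distant points of a line resembles an argument of Figiel [15], and our lower bound uses a resisting oracle in the manner of Nemirovski and Yudin [16]. The new ingredients are Lemma 3.1, which turns adjoint evaluations into half-spaces containing the solution, and Lemma 3.3, which hides fixed points from first-order evaluations.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth, with moduli $\delta_E$ and $\rho_E$. The normalized duality mapping $J$ and its inverse are uniformly continuous on bounded sets. If $\|e\|=1$, the definitions of the moduli give
$$\|e+y\|\le1+\langle y,Je\rangle+2\rho_E(\|y\|),\qquad\forall y\in E,\tag{2.1}$$
$$2\delta_E(\|v-e\|)\le1-\langle v,Je\rangle\qquad\text{whenever }\|v\|\le1.\tag{2.2}$$
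Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$2\langle v-z,Jx-Jz\rangle=\phi(v,z)+\phi(z,x)-\phi(v,x).\tag{2.3}$$
For a nonempty, closed, and convex set $K$, the generalized projection is $\Pi_Kx=\arg\min_{y\in K}\phi(y,x)$.

**Lemma 2.1.** [17, 18] *The following statements hold.*

(a) *If $q\in K$, then $\phi(q,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(q,x)$ and $\langle q-\Pi_Kx,Jx-J\Pi_Kx\rangle\le0$.*

(b) *If $u=J^{-1}(\alpha Jx+(1-\alpha)Jz)$ with $\alpha\in[0,1]$, then, for all $q\in E$,*
$$\phi(q,u)\le(1-\alpha)\phi(q,z)+\alpha\min\{\phi(q,x),\,2\langle u-q,Jx-Jq\rangle\}.$$

(c) *If $\phi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.2.** [19] *Let $T:E\to E$ be nonexpansive with a fixed point $q$. Then $Fix(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$. If $w_{n+1}=(w_n+Tw_n)/2$, then $\|w_n-q\|$ is nonincreasing and $w_n-Tw_n\to0$.*

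**Lemma 2.3.** [13] *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Suppose that $\limsup b_{n_k}\le0$ for every subsequence with $\liminf(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

Fix $M$ as in the introduction. We write $\mathcal N_M(E)$ for the class of infinitely Fréchet differentiable nonexpansive mappings $T:E\to E$ that satisfy (1.2) for some $B$.

**Lemma 2.4.** (Denjoy–Carleman; see [20]) *If (1.3) holds, a smooth function on $\mathbb R$ that satisfies bounds of the form (1.2) and vanishes on an interval vanishes identically. If (1.3) fails, some compactly supported probability density satisfies such bounds. In both cases, bounds of the form (1.2) are preserved by composition.*

**Lemma 2.5.** (Lyapunov; see [21, Theorem 5.5]) *Given $q_1,\dots,q_N\in L_1[0,1]$ and $\pi\in(0,1)$, there is a set $G$ of measure $\pi$ with $\int_Gq_i=\pi\int q_i$ for all $i$.*

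**Definition 2.1.** Let $E$, $C$, and $f$ be given. A *first-order method* asks a sequence of queries $(x,v,h)\in E\times E\times E^*$ and receives the exact answers
$$\big(Tx,\ T'(x)v,\ T'(x)^*h\big).$$
After each answer it outputs a point of $E$. Queries and outputs may be arbitrary deterministic functions of the earlier answers. The method is *adjoint-free* if it always takes $h=0$. It *solves* a class of mappings if, for each $T$ in the class with $\Omega\ne\emptyset$, its outputs converge weakly to a point of $\Omega$.

An algorithm with finitely many evaluations per step fits this definition by repeating its latest iterate.

## 3. Main Results

Let $C\subset E$ be nonempty, closed, and convex, let $T\in\mathcal N_M(E)$, and write $A=I-T$. Let $f:C\times C\to\mathbb R$ vanish on the diagonal and satisfy the following conditions.

(A1) $f(x,y)\ge0$ implies $f(y,x)\le0$.

(A2) There are $c_1,c_2>0$ such that $f(x,y)+f(y,z)\ge f(x,z)-c_1\phi(y,x)-c_2\phi(z,y)$ for all $x,y,z\in C$.

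(A3) $f(\cdot,y)$ is weakly sequentially upper semicontinuous for each $y\in C$.

(A4) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

For $B\ge1$ and $\delta\ge0$, define
$$\omega_B(\delta)=\sup\|(I-T'(z))(w-q)\|.$$
The supremum is taken over all nonexpansive $T$ satisfying (1.2) with constant $B$, and all $q,w,z$ with
$$Tq=q,\qquad\|w-Tw\|\le\delta,\qquad\|w-q\|\le B,\qquad\|z-q\|\le B.$$
A *gauge* is a function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{\delta\to0}\omega(\delta)=\omega(0)=0$ such that, for each $B$, we have $\omega\ge\omega_B$ on some interval $[0,\delta_B]$ with $\delta_B>0$. Lemma 3.1 shows that gauges exist under (1.3).

**Algorithm 1.** First-Order Halpern Extragradient Algorithm

**Initialization:** Take $x_1=w_1=x\in C$, a gauge $\omega$, a step $\lambda>0$ with $2\lambda\max\{c_1,c_2\}<1$, and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

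**Iteration Step:** Compute
$$\begin{cases}y_n=\arg\min_{y\in C}\{\lambda f(x_n,y)+\tfrac12\phi(y,x_n)\},\\ z_n=\arg\min_{y\in C}\{\lambda f(y_n,y)+\tfrac12\phi(y,x_n)\},\\ u_n=J^{-1}(\alpha_nJx+(1-\alpha_n)Jz_n),\\ d_n=(u_n-w_n)/(1+\|u_n-w_n\|).\end{cases}$$
Let $h_n=JA(w_n+d_n)/\|A(w_n+d_n)\|$, with $h_n=0$ if the denominator vanishes. Put
$$g_n=\frac1n\sum_{i=1}^nA'\Big(w_n+\frac ind_n\Big)^*h_n,\qquad C_n=\{v\in E:\langle v-w_n,g_n\rangle\le\omega(\|Aw_n\|)\},$$
and set
$$v_n=\Pi_{C_n}u_n,\qquad x_{n+1}=\Pi_Cv_n,\qquad w_{n+1}=\tfrac12(w_n+Tw_n).$$

**Remark 3.1.** The minimizers exist and are unique by (A4), and $C_n$ contains $w_n$. Step $n$ uses two values of $T$ and $n$ adjoint products. The gauge depends on $E$ and $M$, but not on $T$ or its constant $B$.

**Remark 3.2.** Condition (A2) is the form of the Lipschitz-type condition used in [8]. If $E$ is 2-uniformly convex, it follows from the form with squared norms used in [9], after a change of constants.

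**Remark 3.3.** Under (A1), (A3), and (A4), Minty's argument gives $EP(f,C)=\{q\in C:f(y,q)\le0\ \forall y\in C\}$. Hence $\Omega$ is closed and convex.

The first lemma says that the difference between an approximate fixed point and a fixed point is almost fixed by $T'(z)$, uniformly for $z$ in a bounded set.

**Lemma 3.1.** *Suppose that (1.3) holds. Then $\omega_B(\delta)\to0$ as $\delta\to0$ for every $B$. Consequently, a gauge exists, and $Fix(T)$ is an affine subspace whenever $T\in\mathcal N_M(E)$ has a fixed point.*

*Proof.* Suppose that the first assertion fails. After translating the fixed points to the origin, we obtain $\varepsilon>0$, nonexpansive mappings $T_n=I-A_n$ satisfying (1.2) with constant $B$, and points $w_n,z_n$ of norm at most $B$ such that
$$T_n0=0,\qquad A_nw_n\to0,\qquad\|A_n'(z_n)w_n\|\ge\varepsilon.$$
Since $\|A_n'\|\le2$, we have $\|w_n\|\ge\varepsilon/2$. Put $e_n=w_n/\|w_n\|$.

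*Step 1.* For $0<t<\varepsilon/2$, we have $\|T_n(te_n)\|\le t$ and
$$\langle T_n(te_n),Je_n\rangle\ge\langle T_nw_n,Je_n\rangle-(\|w_n\|-t)\ge t-\|A_nw_n\|.$$
By (2.2), $A_n(te_n)\to0$.

*Step 2.* We claim that $A_n(te_n)\to0$ for every real $t$. Otherwise, along a subsequence, there are $t_0\in\mathbb R$, $c>0$, and unit functionals $h_n$ such that the functions $\psi_n(t)=\langle A_n(te_n),h_n\rangle$ satisfy $\psi_n(t_0)\ge c$. Moreover,
$$\psi_n(0)=0,\qquad|\psi_n'|\le2,\qquad|\psi_n^{(k)}|\le B^kk!M_k\quad(k\ge2).$$
By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with all derivatives, to a function $\psi$ with the same bounds. By Step 1, $\psi$ vanishes on $(0,\varepsilon/2)$. Since $\psi(t_0)\ge c$, this contradicts Lemma 2.4.

*Step 3.* Let $\|y\|\le B+1$ and $R>0$. Nonexpansiveness and (2.1) give
$$\begin{aligned}\langle T_ny,Je_n\rangle&\ge\langle T_n(Re_n),Je_n\rangle-\|Re_n-y\|\\&\ge\langle y,Je_n\rangle-\|A_n(Re_n)\|-2R\rho_E\big((B+1)/R\big).\end{aligned}$$
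The same holds with $-e_n$ in place of $e_n$. Therefore
$$|\langle A_ny,Je_n\rangle|\le\max_\pm\|A_n(\pm Re_n)\|+2R\rho_E\big((B+1)/R\big).\tag{3.1}$$
Let $n\to\infty$ and then $R\to\infty$. By Step 2 and uniform smoothness, the left side tends to zero uniformly in $y$.

Fix $s\in(0,1]$ and put $v_n=(T_n(z_n+se_n)-T_nz_n)/s$. Then $\|v_n\|\le1$ and $\langle v_n,Je_n\rangle\to1$, so $v_n-e_n\to0$ by (2.2). Taylor's formula gives $\|v_n-T_n'(z_n)e_n\|\le sB^2M_2$. As $s$ is arbitrary, $A_n'(z_n)e_n\to0$, a contradiction.

The function $\omega_B(\delta)$ is nondecreasing in both variables, so $\omega_B(0)=0$. Choose $\delta_j$ strictly decreasing to $0$ with $\omega_j(\delta_j)\le1/j$. Setting $\omega=1/j$ on $(\delta_{j+1},\delta_j]$, $\omega=1$ on $(\delta_1,\infty)$, and $\omega(0)=0$ gives a gauge.

Finally, if $q,w\in Fix(T)$, then $A'(z)(w-q)=0$ for all $z$, because $\omega_B(0)=0$ for all $B$. Hence $A$ vanishes on the line through $q$ and $w$. □

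**Lemma 3.2.** *Let $\kappa=1-2\lambda\max\{c_1,c_2\}$. For all $v\in C$,*
$$\phi(v,z_n)\le\phi(v,x_n)-\kappa[\phi(y_n,x_n)+\phi(z_n,y_n)]+2\lambda f(y_n,v).\tag{3.2}$$

*Proof.* The optimality conditions for $y_n$ and $z_n$ give
$$\lambda[f(x_n,z_n)-f(x_n,y_n)]\ge\langle z_n-y_n,Jx_n-Jy_n\rangle,$$
$$\lambda[f(y_n,v)-f(y_n,z_n)]\ge\langle v-z_n,Jx_n-Jz_n\rangle.$$
Add these inequalities, apply (A2) to $x_n,y_n,z_n$, and expand the right side by (2.3). □

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth, and suppose that (1.3) holds. If $T\in\mathcal N_M(E)$, $f$ satisfies (A1)–(A4), and $\Omega\ne\emptyset$, then the iterates $x_n$ of Algorithm 1 converge in norm to $\bar x=\Pi_\Omega x$.*

*Proof.* By Lemma 2.2, $\|w_n-\bar x\|\le\|x-\bar x\|$ and $Aw_n\to0$. Choose $B\ge1+\|x-\bar x\|$ for which (1.2) holds. Since $\|d_n\|\le1$ and $\|h_n\|\le1$, we have, for all large $n$,
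$$|\langle\bar x-w_n,g_n\rangle|\le\omega_B(\|Aw_n\|)\le\omega(\|Aw_n\|).$$
Thus $\bar x\in C_n$. From now on we consider only such $n$.

Put $a_n=\phi(\bar x,x_n)$ and
$$\Delta_n=(1-\alpha_n)\kappa[\phi(y_n,x_n)+\phi(z_n,y_n)]+\phi(v_n,u_n).$$
By (A1), $f(y_n,\bar x)\le0$. Lemmas 2.1 and 3.2 therefore give
$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\phi(\bar x,x)-\Delta_n,\tag{3.3}$$
$$a_{n+1}\le(1-\alpha_n)a_n+2\alpha_n\langle u_n-\bar x,Jx-J\bar x\rangle.\tag{3.4}$$
By (3.3), $\{a_n\}$ is bounded. Hence so are $\{x_n\}$, $\{y_n\}$, $\{z_n\}$, $\{u_n\}$, and $\{v_n\}$.

Let $L=\sup\|T''\|$. Comparing the sum defining $g_n$ with the integral $\int_0^1A'(w_n+sd_n)d_n\,ds=A(w_n+d_n)-Aw_n$, we find
$$\langle d_n,g_n\rangle\ge\|A(w_n+d_n)\|-\|Aw_n\|-L/n.$$
Since $v_n\in C_n$ and $\|g_n\|\le2$, we also have $\langle u_n-w_n,g_n\rangle\le\omega(\|Aw_n\|)+2\|u_n-v_n\|$. The right side is nonnegative, so it bounds $\langle d_n,g_n\rangle$ as well. Thus
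$$\|A(w_n+d_n)\|\le2\|u_n-v_n\|+\omega(\|Aw_n\|)+\|Aw_n\|+L/n.\tag{3.5}$$

Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. Along it, $\Delta_n\to0$ by (3.3). Hence $x_n-y_n$, $y_n-z_n$, and $u_n-v_n$ tend to zero. Also $u_n-z_n\to0$, because $\alpha_n\to0$.

Let $u$ be a weak cluster point of $u_n$ along this subsequence. Passing to a further subsequence, assume that
$$u_n\rightharpoonup u,\qquad w_n\rightharpoonup w,\qquad\|u_n-w_n\|\to r.$$
Then $y_n\rightharpoonup u$, so $u\in C$. For $v\in C$, (3.2) gives $2\lambda f(y_n,v)\ge\phi(v,z_n)-\phi(v,x_n)\to0$. By (A3), $u\in EP(f,C)$.

By (3.5) and Lemma 2.2, both $w$ and $w+(u-w)/(1+r)$ are fixed points. Since $Fix(T)$ is affine, $u\in Fix(T)$. Thus $u\in\Omega$, and Lemma 2.1(a) gives $\langle u-\bar x,Jx-J\bar x\rangle\le0$. Lemma 2.3 now applies to (3.4). Hence $a_n\to0$ and $x_n\to\bar x$. □

The same half-spaces give a uniform bound on the number of evaluations.

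**Corollary 3.1.** *Suppose that (1.3) holds, and let $B\ge3$ and $\varepsilon>0$. There is $N=N(E,M,B,\varepsilon)$ with the following property. If $T\in\mathcal N_M(E)$ has constant $B$, and a given closed convex set $K$ contains a fixed point of norm at most $1$, then $N$ first-order queries suffice to find $u\in K$ with $\|u-Tu\|\le\varepsilon$. For $E=\ell_p^d$, $1<p<\infty$, one can take $N$ independent of $d$.*

*Proof.* Let $q$ be such a fixed point. Choose $0<\delta\le\min\{1,\varepsilon/8\}$ with $\omega_B(\delta)\le\varepsilon/4$. Iterate $(I+T)/2$ from $0$. Each step at which the residual exceeds $\delta$ reduces the distance to $q$ by at least $\delta\,\delta_E(\delta)/2$. After a bounded number of steps we thus obtain $w$ with $\|Aw\|\le\delta$ and $\|w-q\|\le1$.

Start with $u=\Pi_K0$. Then $\phi(q,u)\le1$, so $\|u\|\le2$. If $\|Au\|>\varepsilon$, form $g$ as in Algorithm 1, with $u-w$ in place of $d_n$ and with $m\ge256B^2M_2/\varepsilon$ nodes. The estimates in the preceding proof give
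$$\langle q-w,g\rangle\le\varepsilon/4,\qquad\langle u-w,g\rangle\ge3\varepsilon/4,\qquad\|g\|\le2.$$
Thus $H=\{v:\langle v-w,g\rangle\le\varepsilon/4\}$ contains $q$ and has distance at least $\varepsilon/4$ from $u$. Replace $u$ by $\Pi_K\Pi_Hu$. By Lemma 2.1(a) and (c), this lowers $\phi(q,u)$ by a positive amount depending only on $E$ and $\varepsilon$. The number of replacements is therefore bounded.

For $\ell_p^d$, apply the result in $\ell_p$ to $T$ composed with the coordinate projection. □

We turn to the converse. Let $1<p<\infty$, $p\ne2$, and let $\mathbf 1$ be the constant function in $L_p[0,1]$. For a set $G$ of measure $1/3$, put $\xi=\pm(3\cdot\mathbf 1_G-\mathbf 1)$. Then
$$\int\xi=0,\qquad\int|\xi|^{p-1}\operatorname{sgn}\xi=\pm\frac{2^{p-1}-2}{3}\ne0.$$
We choose the sign that makes the second integral negative. The function $\beta\mapsto\frac12\|\beta\mathbf 1+\xi\|^2$ is strictly convex and coercive. Its derivative $\langle\mathbf 1,J(\beta\mathbf 1+\xi)\rangle$ therefore changes sign at a single point $\beta_0>0$. This is the only place where $p\ne2$ is used.

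Let $V=\operatorname{span}\{\mathbf 1,\xi\}$. In the coordinates $z=t\mathbf 1+\tau\xi$, its norm does not depend on $G$.

**Lemma 3.3.** *Suppose that (1.3) fails. There are $S\in\mathcal N_M(V)$ and $\sigma:\mathbb R\to\mathbb R$ such that*

(a) *$S(t\mathbf 1)=\sigma(t)\mathbf 1$ and $S'(t\mathbf 1)=\sigma'(t)I$ for all $t$;*

(b) *$\sigma(0)=0$, and $\sigma(t)<t$ for $t>0$;*

(c) *for some $e\in V$ with $\int e>0$, we have $S(se)=se$ for all small $s\ge0$.*

*Proof.* For $\mu>0$, let $\mathcal B_\mu$ be the ball of linear operators $N$ on $V$ with $\|\mu I-N\|\le\mu$. These balls increase with $\mu$, and $\mathcal B_\mu+\mathcal B_\nu\subset\mathcal B_{\mu+\nu}$. The union $\mathcal U$ of their interiors is an open convex cone that contains $I$. It satisfies $\mathcal U+\mathcal B_\mu\subset\mathcal U$, and each of its compact subsets lies in one $\mathcal B_\mu$.

*Step 1. Four projections.* Put $\varepsilon=\beta_0/3$ and
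$$(\beta_1,\beta_2,\beta_3,\beta_4)=(\beta_0-2\varepsilon,\ \beta_0-\varepsilon,\ \beta_0+\varepsilon,\ \beta_0+2\varepsilon).$$
Let
$$e_i=\beta_i\mathbf 1+\xi,\qquad P_iz=\|e_i\|^{-2}\langle z,Je_i\rangle e_i,\qquad N_i=I-P_i\in\mathcal B_1.$$
With $\ell_\beta(z)=t-\beta\tau$, we have $N_iz=\ell_{\beta_i}(z)N_i\mathbf 1$.

By strict convexity, $P_i$ preserves the norm only of multiples of $e_i$. Hence $\|P_i+P_j\|<2$ for $i\ne j$, and any combination of two or more of the $N_i$ with positive coefficients lies in $\mathcal U$.

The $\xi$-coordinate of $N_i\mathbf 1$ is positive for $i=1,2$ and negative for $i=3,4$. We can thus choose $k_i>0$ such that $\mathbf 1$ is an eigenvector of $D=\sum k_iN_i$. Since $D\in\mathcal U$, the eigenvalue is positive, and we normalize so that $D\mathbf 1=\mathbf 1$. Put
$$\zeta=\xi-D\xi,\qquad X_0z=t\zeta,\qquad X_1z=\tau\zeta.$$
Then $D+X_1=I$. Fix $\eta>0$ such that the closed balls of radius $\eta$ about $k_1N_1+k_2N_2$ and $k_3N_3+k_4N_4$ lie in $\mathcal U$.

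*Step 2. An exponential correction.* We find a finite sum $b(s)=\sum_jb_j\exp(-\gamma_js)$, with $\beta_2<\gamma_j<\beta_3$, such that $b(0)=0$, $b'(0)=1$, and
$$\Gamma_b(s):=\sum_ik_i\exp(-\beta_is)N_i+b(s)X_0+b'(s)X_1\in\mathcal U,\qquad\forall s\in\mathbb R.\tag{3.6}$$

Let $W(s)=\exp(-\beta_0s+\varepsilon|s|)$. For $s\ge0$, the operator $\Gamma_0(s)$ is $W(s)(k_1N_1+k_2N_2)$ plus a nonnegative combination of the $N_i$. For $s\le0$, the same is true with indices $3,4$. Hence $\mathcal U$ contains the ball of radius $\eta W(s)$ about $\Gamma_0(s)$.

As $\mathcal U$ is open and convex, it contains the segment $\{D+rX_1:-c\le r\le1\}$ for some $c>0$. Take a compactly supported $C^1$ function $b_*$ with $b_*(0)=0$, $b_*'(0)=1$, and $-c\le b_*'\le1$. Replacing it by $rb_*(s/r)$ with $r$ small, we can make $\Gamma_{b_*}$ as close as we wish to that segment on the support of $b_*$. Consequently, for some $\eta'>0$ and all $s$, the ball of radius $\eta'W(s)$ about $\Gamma_{b_*}(s)$ lies in $\mathcal U$. It remains to approximate $b_*$ in the norm $\sup(|b|+|b'|)/W$.

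We use the classical duality argument of weighted approximation. The functions $\exp(\gamma s-\varepsilon|s|)$, $0<|\gamma|<\varepsilon$, span a dense subspace of $C_0(\mathbb R)$. Indeed, if a finite signed measure $\nu$ annihilates them, then $\gamma\mapsto\int\exp(\gamma s-\varepsilon|s|)\,d\nu$ is holomorphic for $|\operatorname{Re}\gamma|<\varepsilon$ and vanishes identically. Uniqueness of the Fourier transform gives $\nu=0$.

Now approximate the derivative of $\exp(\beta_0s)b_*(s)$ by a combination of these $\exp(\gamma s)$, with an error that is a small multiple of $\exp(\varepsilon|s|)$. Integrate from $0$ to $s$ and multiply by $\exp(-\beta_0s)$. The result is an exponential sum with exponents as required. It vanishes at $0$ and is arbitrarily close to $b_*$ in the above norm. Dividing by its derivative at $0$, which is close to $1$, gives (3.6).

*Step 3. Replacing exponentials by powers.* For a positive integer $m$, define
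$$A_0(z)=\frac1{m+1}\Big[\sum_ik_i\,\ell_{\beta_i}(z)_+^{m+1}N_i\mathbf 1+\sum_jb_j\,\ell_{\gamma_j}(z)_+^{m+1}\zeta\Big].$$
Then
$$A_0'(z)=\sum_ik_i\,\ell_{\beta_i}(z)_+^mN_i+\sum_jb_j\,\ell_{\gamma_j}(z)_+^m(X_0-\gamma_jX_1).\tag{3.7}$$
Since $\sum b_j=0$ and $-\sum b_j\gamma_j=1$,
$$A_0(t\mathbf 1)=\frac{t_+^{m+1}}{m+1}\mathbf 1,\qquad A_0'(t\mathbf 1)=t_+^mI.\tag{3.8}$$
Choose $R$ so large that
$$\sum_j|b_j|\,\|X_0-\gamma_jX_1\|\exp\big(-R\min\{\gamma_j-\beta_2,\ \beta_3-\gamma_j\}\big)<\eta.$$
We examine (3.7) in three regions, for large $m>\beta_4R$.

*Case 1: $t>0$ and $m|\tau|\le Rt$.* Put $s=m\tau/t$. Then $\ell_\beta(z)^m=t^m(1-\beta s/m)^m$, so $t^{-m}A_0'(z)$ converges to $\Gamma_b(s)$ as $m\to\infty$, uniformly for $|s|\le R$. For large $m$, it lies in a compact subset of $\mathcal U$.

*Case 2: $\tau>0$ and $Rt<m\tau$.* Here $\ell_{\beta_1}\ge\ell_{\beta_2}$. The ratio $(r-\gamma_j)/(r-\beta_2)$ increases for $r>\gamma_j$, so
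$$\ell_{\gamma_j}(z)_+\le\frac{m-\gamma_jR}{m-\beta_2R}\,\ell_{\beta_2}(z)_+.$$
The $m$th power of the fraction tends to $\exp(-(\gamma_j-\beta_2)R)$. For large $m$, the second sum in (3.7) therefore has norm at most $\eta\,\ell_{\beta_2}(z)_+^m$. Thus $A_0'(z)$ is $\ell_{\beta_2}(z)_+^m$ times an element of the $\eta$-ball about $k_1N_1+k_2N_2$, plus a nonnegative combination of the $N_i$.

*Case 3: $\tau<0$ and $Rt<m|\tau|$.* The same argument applies with indices $3,4$, using $\ell_{\beta_4}\ge\ell_{\beta_3}$ and
$$\ell_{\gamma_j}(z)_+\le\frac{m+\gamma_jR}{m+\beta_3R}\,\ell_{\beta_3}(z)_+.$$

At all remaining points, $A_0'=0$. Fix a sufficiently large $m$. The coefficients in these decompositions are bounded on bounded sets. Hence, on each bounded set, $A_0'$ takes its values in a single ball $\mathcal B_\mu$.

*Step 4. Smoothing and truncation.* By Lemma 2.4, there is a compactly supported probability density $\rho$ with bounds of the form (1.2). Translate it so that $\min\operatorname{supp}\rho=0$. Put
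$$A_1(z)=\int A_0(z-s\mathbf 1)\rho(s)\,ds,\qquad\chi(t)=\int\frac{(t-s)_+^{m+1}}{m+1}\rho(s)\,ds.$$
The mapping $A_1$ is a finite sum of constant vectors multiplied by functions $\chi(\ell_\beta(z))$ with $\beta\ge\beta_1$. Since all derivatives of $\chi$ may be placed on $\rho$, $A_1$ satisfies bounds of the form (1.2) on bounded sets. Moreover, $\chi(t)=0$ for $t\le0$ and $\chi(t)>0$ for $t>0$. In particular, $A_1(se_1)=0$ for $s\ge0$.

Let $\theta(0)=0$, and let $\theta'$ be the convolution of $\rho$ with the indicator of a long bounded interval centered at $0$. Then $\theta$ is bounded, nondecreasing, 1-Lipschitz, and equal to the identity near $0$. It also satisfies bounds of the form (1.2). The mapping $\Theta z=\theta\circ z$ is nonexpansive on $V$ and takes values in a bounded ball. By Step 3 and convexity, there is $\mu$ with $A_1'\in\mathcal B_\mu$ on that ball. Therefore
$$S=(I-\mu^{-1}A_1)\circ\Theta$$
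is nonexpansive, and $S\in\mathcal N_M(V)$ by Lemma 2.4.

Since $\Theta'(t\mathbf 1)=\theta'(t)I$, (3.8) gives (a) and (b) with $\sigma=\theta-\mu^{-1}\chi\circ\theta$. Statement (c) holds with $e=e_1$, as $\int e_1=\beta_1>0$. □

**Theorem 3.2.** *Let $C=E=L_p[0,1]$, where $1<p<\infty$ and $p\ne2$. There is a monotone bifunction $f$ satisfying (A1)–(A4) for which the following hold.*

(a) *If (1.3) fails, no first-order method solves $\mathcal N_M(E)$.*

(b) *No adjoint-free method solves the class of affine nonexpansive mappings.*

*Proof.* The space $E$ is isometric to the $\ell_p$-sum of countably many copies of itself. Write its points as $x=(x_0;y_1,y_2,\dots;z_1,z_2,\dots)$, and put $s(x)=\int x_0$. The set
$$K=\Big\{x:\ 4^j\|y_j\|+(-1)^js(x)\le2+4^j\int z_j,\ \ \forall j\ge1\Big\}$$
is closed and convex and contains $0$. The bifunction
$$f(x,y)=\operatorname{dist}(y,K)-\operatorname{dist}(x,K)$$
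is monotone and satisfies (A1)–(A4), and $EP(f,E)=K$.

(a) *The mappings.* Our mappings leave $x_0$ unchanged. On the $y$-components, they act by
$$(Ty)_1=\frac{a_1}4r_1,\qquad(Ty)_{j+1}=\frac{a_{j+1}}{4a_j}\Big(\int y_jr_j\Big)r_{j+1},$$
where $a_j\in\{1,3\}$ and each $r_j$ takes the values $\pm1$. This part is an affine contraction with the unique fixed point $y_j=4^{-j}a_jr_j$.

Each $z$-component is either *closed* or *open*. On it, $T$ acts by
$$z\mapsto\sigma\Big(\int z\Big)\mathbf 1\quad\text{(closed)},\qquad z\mapsto S(Pz)\quad\text{(open)}.$$
Here $Pz=(\int z)\mathbf 1+\frac12(\int z\xi)\xi$ is the conditional expectation onto $V$. The set $G$ defining $\xi$ may depend on the component.

These mappings of the $z$-components are nonexpansive, vanish at $0$, and satisfy (1.2) with a common constant. Their $\ell_p$-sum satisfies the same bounds. Hence every $T$ of this form belongs to $\mathcal N_M(E)$.

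In a closed component, $0$ is fixed, and every fixed point has $\int z\le0$. By Lemma 3.3(c), there is $j_0$ such that an open component with index $j\ge j_0$ has a fixed point with $\int z_j=2\cdot4^{-j}$ and $\|z_j\|=O(4^{-j})$. Suppose that $a_j=1$ for $j<j_0$. Then we have two facts.

(i) If all components with $a_j=3$ are open, then $\Omega\ne\emptyset$.

(ii) If exactly one component $j$ with $a_j=3$ is closed, then $\Omega\ne\emptyset$, and $(-1)^js(x)\le-1$ on $\Omega$.

To obtain a point of $\Omega$, use the fixed points just described in the open components with $a_j=3$, and $0$ in the other $z$-components. Take $x_0=0$ in (i) and $x_0=-(-1)^j\mathbf 1$ in (ii). The inequality in (ii) is the $j$th constraint of $K$.

*The answers.* Suppose that some first-order method solves $\mathcal N_M(E)$. We choose $T$ while the method runs. Initially, all components are closed.

When query $n$ is asked, we fix $a_n$ as specified below. Using Lemma 2.5, we choose $r_n$ such that $\int r_nq=0$ whenever $q$ is the $y_n$-component of a vector or functional in one of the first $n$ queries. Every later $r_j$ will be orthogonal to the corresponding components of these queries too. Therefore the answer to query $n$ does not depend on $a_j$ or $r_j$ for $j>n$.

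We may also open a component at any time without changing an earlier answer. By Lemma 2.5, choose $G$ so that $\int\xi q=0$ for the corresponding components $q$ of all vectors and functionals queried so far. Consider the components $(z,v,h)$ of such a query, and put $t=\int z$. Then $Pz=t\mathbf 1$, and by Lemma 3.3(a) the derivative of $S\circ P$ at $z$ is $\sigma'(t)P$. The answer is
$$\Big(\sigma(t)\mathbf 1,\quad\sigma'(t)\Big(\int v\Big)\mathbf 1,\quad\sigma'(t)\Big(\int h\Big)\mathbf 1\Big),$$
exactly as for the closed component.

*The phases.* Phase $k$ begins at a query number $j\ge j_0$ that has the parity of $k$ and comes after the end of the preceding phase. We set $a_j=3$. At all query numbers that do not begin a phase, we set $a_n=1$. The phase ends as soon as an output $x$ satisfies $(-1)^js(x)<-1/2$. We then open component $j$.

Every phase ends. Otherwise, the choices would define a mapping that is consistent with all answers and satisfies (ii). The outputs would converge weakly to a point with $(-1)^js(x)\le-1$, which would end the phase.

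After all phases, we have a single mapping $T\in\mathcal N_M(E)$ consistent with every answer. By (i), $\Omega\ne\emptyset$. Yet the outputs satisfy $s(x)>1/2$ infinitely often and $s(x)<-1/2$ infinitely often. They do not converge weakly, a contradiction.

(b) Put $e_0=\beta_0\mathbf 1+\xi$. Use the zero mapping on closed components and $z\mapsto\|e_0\|^{-2}\langle z,Je_0\rangle e_0$ on open ones. Then $T$ is affine and nonexpansive.

The function $Je_0$ is constant on $G$ and on its complement, and it has mean zero. It is therefore a multiple of $\xi$. Opening a component as above thus changes none of the earlier values $Tx$ and $T'(x)v$. An open component fixes all multiples of $e_0$, and $\int e_0=\beta_0>0$. The rest of the argument is unchanged. □

**Corollary 3.2.** *Let $E=L_p[0,1]$, where $1<p<\infty$ and $p\ne2$. Condition (1.3) holds if and only if, for every $C$ and every $f$ satisfying (A1)–(A4), some first-order method solves $\mathcal N_M(E)$. In that case, convergence in norm to $\Pi_\Omega x$ can be achieved for any prescribed $x\in C$.*

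*Proof.* Combine Theorems 3.1 and 3.2(a). □

## 4. Examples

We give some mappings covered by Theorem 3.1, an explicit gauge, and classes on both sides of the threshold.

**Example 4.1.** Let $M_k=1$, so that (1.3) holds. The class $\mathcal N_M(E)$ contains all affine nonexpansive mappings and is closed under composition and convex combination. On $\ell_p$, it also contains $x\mapsto(\tanh x_i)_i$, because $\tanh$ is bounded and holomorphic in a strip about the real axis. Theorem 3.1 therefore applies to finite networks of such layers with weight operators of norm at most $1$.

For affine $T$, we have $A'(z)(w-q)=Aw$ whenever $Tq=q$. The proof of Theorem 3.1 then works with $\omega(\delta)=\delta$.

**Example 4.2.** Let $M_k=1$, and suppose that both moduli of $E$ are of power type, as in $L_p$. We show that a gauge is given, for small $\delta>0$, by
$$\omega(\delta)=1/\log\log\log(1/\delta).$$

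Fix $B\ge2$ and put $r=1/(3B)$. Suppose that $|\psi^{(k)}|\le B^kk!$ for $k\ge1$, and that $|\psi|\le\eta\le1$ on an interval of length $l\le r/2$. Lagrange interpolation at $k+1$ equally spaced nodes gives
$$|\psi|\le\eta(6r/l)^k+3^{-k-1}$$
on any interval of length $r$ containing the first one. Taking $k=\lfloor\log(1/\eta)/\log(18r/l)\rfloor$, we obtain
$$|\psi|\le2\eta^{\log3/\log(18r/l)}.\tag{4.1}$$

Now follow the proof of Lemma 3.1 with $q=0$, $\|Aw\|\le\delta$, and $R=(\log\log(1/\delta))^{1/2}$. Below, $c$ and $c'$ denote positive constants depending on $E$ and $B$.

If $\|w\|\le1/R$, then $\|A'(z)w\|\le2/R$. Otherwise, put $e=w/\|w\|$. Step 1 gives $\|A(te)\|=O(\delta^c)$ on $[0,1/R]$. Apply (4.1) once with $l=1/R$, and then $O(R)$ times with $l=r/2$. Since $\log(1/\delta)=\exp(R^2)$, this yields
$$\|A(\pm Re)\|=O\big(\delta^{\exp(-c'R)}\big)\le1/R$$
for small $\delta$. The right side of (3.1) is then $O(R^{-c})$, after decreasing $c$. Taking $s=R^{-c/2}$ in Step 3 bounds $\|A'(z)e\|$ by a constant times a negative power of $R$. Hence $\omega_B(\delta)=o(\omega(\delta))$.

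**Example 4.3.** For $a\ge0$, let $M_k=\prod_{j=1}^k(\log(j+2))^a$. Condition (1.3) holds exactly when $a\le1$. Thus, in $L_p[0,1]$ with $1<p<\infty$ and $p\ne2$, Algorithm 1 solves the class with $a=1$. For the bifunction of Theorem 3.2, no first-order method solves a class with $a>1$, or any Gevrey class $M_k=(k!)^b$ with $b>0$.

## 5. Conclusion

For globally defined nonexpansive mappings with uniform quasianalytic bounds, the convex hull of approximate fixed points can be replaced by one half-space computed from finitely many adjoint products. Under (A1)–(A4), the resulting algorithm converges strongly in every uniformly convex and uniformly smooth Banach space. In $L_p[0,1]$, $1<p<\infty$, $p\ne2$, quasianalyticity is the exact condition on a Denjoy–Carleman class for deterministic first-order solvability, and the adjoint cannot be dispensed with. The gauge of Example 4.2 decreases very slowly, and we claim no useful worst-case speed. Optimal evaluation counts and randomized methods are not treated here.
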